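# A Short Stability Proof for Distributed Model Predictive Control of Heterogeneous Platoons with Affine Spacing Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Shaham and Padır for distributed model predictive control (DMPC) of a heterogeneous platoon with $N$ followers. As in their work, the leader has constant velocity, every follower hears from some vehicle ahead of it, and each vehicle's weight on its own assumed trajectory is at least the total weight that others place on it. We also make explicit what the algorithm presupposes: zero input is admissible, the first $N$ timesteps are feasible, and minima are attained. The proof regards each timestep as a revision of a complete trajectory, past and future. From timestep $N$ on, these revisions never increase one fixed cost, and that cost bounds the sum of all tracking errors. No eigenvalue analysis, optimal value function, or Lyapunov theorem is needed.

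## I. INTRODUCTION

The vehicles of a platoon must match their leader's speed and keep prescribed gaps, although each hears from only a few of the others. In DMPC, every vehicle optimizes its own motion against the trajectories that its neighbors announced one timestep earlier. All vehicles replan at once, so each is optimizing against information that is about to change. A stability proof has to account for this.

Dunbar and Caveney [1] studied platoon controllers that penalize a vehicle for departing from its announced trajectory. Zheng et al. [2] treated unidirectional topologies in which followers need not know the desired velocity, using a terminal constraint that averages over neighbors. A variant for predecessor following appears in [3]. Bian et al. [4] used a different terminal rule to handle graphs with a spanning tree. Shaham and Padır [5] extended [2] to affine spacing policies and to every topology in which each follower hears from a vehicle ahead. Their main result, Theorem 4 of [5], is the subject of this paper.

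The proofs in [2] and [5] follow the same route. They write the terminal errors as a stacked linear system and show that it is nilpotent, using the spectrum of a Kronecker product. They compare each vehicle's optimal values over two shifted horizons, which leaves residual terms of unknown sign. They then sum over the platoon to control the residuals and appeal to Lyapunov theory. The proof in [4] is similar, with an infinite series added to the Lyapunov function. In [5], the passage from the decrease of the summed values to convergence of the tracking errors is not written out.

This paper proves the theorem of [5], under the hypotheses listed in the abstract, by comparing complete trajectories on a common time axis. Two successive trajectories differ only inside the current horizon. Optimality therefore compares their total costs directly, with no shifted sums or residual terms. The executed motion is part of every trajectory, so convergence follows because the terms of a convergent series tend to zero. An induction on the vehicle index replaces the spectral analysis.

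Two ingredients are retained from [2], [5]: the previous solution serves as a feasible candidate, and the triangle inequality is applied along each edge. The viewpoint also has precedents. Bounding the closed-loop cost by the cost of an initial feasible trajectory is the cost improvement principle of rollout [6], and is related to the analysis of suboptimal MPC in [7]. Lemma 2 is an instance of the majorization-minimization argument [8]. The contribution here is to combine these ideas into a short and complete proof. None of the cited results is used in it.

## II. PLATOON MODELING

Sections II and III restate the setting of [5].

### A. Vehicle Dynamics

Vehicle $0$ is the leader, and vehicles $1,\dots,N$ follow in that order. Follower $i$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, a scalar input $u_i$ in a convex set $\mathcal U_i$, and dynamics

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad
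A_i=\begin{bmatrix}1&\Delta t&0\\0&1&\Delta t\\0&0&1-\Delta t/\tau_i\end{bmatrix},\quad
B_i=\begin{bmatrix}0\\0\\-1/\tau_i\end{bmatrix},
$$

where $\Delta t,\tau_i>0$. The leader has constant velocity $v_0$ and output $y_0(t)=(p_0(0)+t\,\Delta t\,v_0,\;v_0)$.

### B. Communication Topology

Follower $i$ receives information from the vehicles in a set $\mathcal I_i\subseteq\{0,\dots,N\}\setminus\{i\}$. Define

$$
\mathcal I_{i,\mathrm{pre}}=\{j\in\mathcal I_i: j<i\},\qquad
\mathcal S_j=\{i\in\{1,\dots,N\}: j\in\mathcal I_i\}.
$$

### C. Platooning Control Objective

For a time headway $\delta_h\ge0$ and a standstill gap $\delta_{\mathrm{safe}}>0$, let

$$
\tilde d_{i,j}(v)=\begin{bmatrix}(i-j)(\delta_hv+\delta_{\mathrm{safe}})\\0\end{bmatrix},\qquad
y_i^{\mathrm{des}}(t)=y_0(t)-\tilde d_{i,0}(v_0).
$$

As in [5], the platoon is called *asymptotically stable* if $y_i(t)-y_i^{\mathrm{des}}(t)\to0$ for every $i$. We will also prove stability in the sense of Lyapunov.

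## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM

Fix a horizon $H$, any norm on $\mathbb R^2$, and weights $q_{i,i}\ge0$, $r_i>0$, and $q_{i,j}>0$ for $j\in\mathcal I_i$. At timestep $t=1,2,\dots$, follower $i$ holds assumed outputs $y^a_j(0),\dots,y^a_j(H)$ for itself and for each $j\in\mathcal I_i$. It minimizes

$$
\sum_{k=0}^{H-1}\Big(q_{i,i}\|y_i^p(k)-y_i^a(k)\|
+\sum_{j\in\mathcal I_i}q_{i,j}\big\|y_i^p(k)-y_j^a(k)+\tilde d_{i,j}(v_i^p(k))\big\|
+r_i|u_i^p(k)|^2\Big)\tag{$\mathcal O_i$}
$$

over predicted trajectories that start at $x_i(t)$, obey the dynamics, have inputs in $\mathcal U_i$, and satisfy

$$
y_i^p(H)=\frac1{|\mathcal I_{i,\mathrm{pre}}|}\sum_{j\in\mathcal I_{i,\mathrm{pre}}}\Big(y_j^a(H)-\tilde d_{i,j}(v_j^a(H))\Big),\qquad a_i^p(H)=0.\tag{1}
$$

The follower applies the first optimal input. It then drops that input from the optimal sequence, appends a zero, and announces the resulting outputs as its assumed outputs for timestep $t+1$. The leader announces its true outputs $y_0^a(k)=y_0(t+k)$. At the first timestep the followers' assumed outputs may be arbitrary; [5] generates them with zero input.

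## IV. STABILITY ANALYSIS

**Assumption 1.** The set $\mathcal I_{i,\mathrm{pre}}$ is nonempty for every follower $i$.

This is Assumption 1 of [5], whose spanning tree requirement follows from it.

**Assumption 2.** Each $\mathcal U_i$ contains $0$, the problems $(\mathcal O_i)$ are feasible at timesteps $1,\dots,N$, and every feasible problem attains its minimum.

These conditions are implicit in [5], where the appended zero input is treated as admissible and the algorithm is taken to produce a solution at each timestep. Attainment is automatic when $\mathcal U_i$ is closed, since $r_i>0$.

The *plan* of follower $i$ at timestep $t$ is its trajectory over all times $s\ge1$ under the following inputs $u_i^t(s)$:

- for $s<t$, the inputs actually applied;
- for $t\le s<t+H$, the optimal inputs found at timestep $t$;
- for $s\ge t+H$, zero.

Let $e_i^t(s)$ be the plan's output at time $s$ minus $y_i^{\mathrm{des}}(s)$, and put $e_0^t=0$. By construction, $e_i^t(s)$ is the actual tracking error for $s\le t$. Also, the assumed outputs at timestep $t\ge2$ are those of the plans from timestep $t-1$, read at times $t,\dots,t+H$.

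We have $y_i^{\mathrm{des}}-y_j^{\mathrm{des}}=-\tilde d_{i,j}(v_0)$. Hence any outputs $y_i,y_j$ at a common time, with errors $e_i,e_j$, satisfy

$$
y_i-y_j+\tilde d_{i,j}(v_i)=T_{i,j}e_i-e_j,\qquad
T_{i,j}=\begin{bmatrix}1&(i-j)\delta_h\\0&1\end{bmatrix}.\tag{2}
$$

### A. Terminal Constraint Analysis

**Lemma 1.** *Under Assumptions 1 and 2, the algorithm is defined at every timestep, and:*

*(a) if $t\ge i$, then $e_i^t(s)=0$ for all $s\ge t+H$;*

*(b) if $t>N$, then each follower's plan from timestep $t-1$ is feasible for $(\mathcal O_i)$ at timestep $t$.*

*Proof.* If all vehicles in $\mathcal I_{i,\mathrm{pre}}$ announce zero terminal error, then every summand in (1) equals $y_i^{\mathrm{des}}(t+H)$. In that case (1) asks for zero error and zero acceleration. Both persist under zero input.

We prove (a), for as long as the algorithm is defined, by induction on $i$. Let $t\ge i$. Each $j\in\mathcal I_{i,\mathrm{pre}}$ is the leader or satisfies $1\le j\le t-1$, so it announces zero terminal error. The observation above then gives (a).

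Now suppose the algorithm has run through timestep $t-1\ge N$. By (a), all announced terminal errors at timestep $t$ are zero. The old plan of follower $i$ passes through $x_i(t)$, has admissible inputs, and has zero error and acceleration at time $t+H$. It is therefore feasible, and the algorithm continues. ∎

### B. Analysis of the Total Cost

For a sequence $f$ in $\mathbb R^2$, write $\|f\|_\Sigma=\sum_{s\ge N}\|f(s)\|$. For $t\ge N$, define the total cost of the plans by

$$
F(t)=\sum_{i=1}^N\Big(\sum_{j\in\mathcal I_i}q_{i,j}\|T_{i,j}e_i^t-e_j^t\|_\Sigma+R_i^t\Big),\qquad
R_i^t=r_i\sum_{s\ge N}|u_i^t(s)|^2 .
$$

By Lemma 1(a), these sums have finitely many nonzero terms.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and that*

$$
q_{j,j}\ge\sum_{i\in\mathcal S_j}q_{i,j},\qquad j=1,\dots,N.\tag{3}
$$

*Then $F(t)\le F(t-1)$ for all $t>N$.*

*Proof.* Write $e_i,R_i$ for the quantities at timestep $t-1$, and $e_i',R_i'$ for those at timestep $t$. For each follower $i$,

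$$
q_{i,i}\|e_i'-e_i\|_\Sigma+\sum_{j\in\mathcal I_i}q_{i,j}\|T_{i,j}e_i'-e_j\|_\Sigma+R_i'
\;\le\;\sum_{j\in\mathcal I_i}q_{i,j}\|T_{i,j}e_i-e_j\|_\Sigma+R_i.\tag{4}
$$

Indeed, by (2), the terms with $t\le s<t+H$ form the cost $(\mathcal O_i)$ of the new plan on the left and of the old plan on the right. The new plan is optimal and the old one is feasible. At all other times the two plans coincide, since they share their past and have zero error and input from $t+H$ on. Those times contribute equally to both sides.

For each $j\in\mathcal I_i$, the triangle inequality gives

$$
\|T_{i,j}e_i'-e_j'\|_\Sigma\le\|T_{i,j}e_i'-e_j\|_\Sigma+\|e_j'-e_j\|_\Sigma .
$$

Substitute this into $F(t)$. The term $\|e_j'-e_j\|_\Sigma$ vanishes for the leader. For a follower $j$, it receives total weight $\sum_{i\in\mathcal S_j}q_{i,j}\le q_{j,j}$. Thus $F(t)$ is at most the sum over $i$ of the left sides of (4). The right sides sum to $F(t-1)$. ∎

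### C. A Sufficient Condition for Platoon Asymptotic Stability

**Theorem 1** (Theorem 4 of [5], with an error bound). *Suppose that the leader has constant velocity and that Assumptions 1 and 2 and condition (3) hold. Then the platoon is asymptotically stable. More precisely,*

$$
\sum_{s\ge N}\|y_i(s)-y_i^{\mathrm{des}}(s)\|\le c_iF(N)<\infty,\qquad i=1,\dots,N,\tag{5}
$$

*where $c_i$ depends only on the topology, the weights, the norm, and $\delta_h$.*

*The closed loop is also Lyapunov stable from timestep $N$. That is, on times $s\ge N$, the errors and inputs of all later plans are uniformly as small as desired if those of the plans at timestep $N$ are small enough.*

*Proof.* Let $t\ge N$. For each follower $i$, fix one $j\in\mathcal I_{i,\mathrm{pre}}$. Since $q_{i,j}\|T_{i,j}e_i^t-e_j^t\|_\Sigma\le F(t)\le F(N)$, we have

$$
\|e_i^t\|_\Sigma\le\|T_{i,j}^{-1}\|\big(F(N)/q_{i,j}+\|e_j^t\|_\Sigma\big),
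$$

where $\|T_{i,j}^{-1}\|$ is the operator norm. Set $c_0=0$ and $c_i=\|T_{i,j}^{-1}\|(1/q_{i,j}+c_j)$. Induction on $i$ gives $\|e_i^t\|_\Sigma\le c_iF(N)$. The terms with $s\le t$ are the actual tracking errors, so letting $t\to\infty$ proves (5). The terms of the series (5) therefore tend to zero.

Finally, $\|e_i^t(s)\|\le c_iF(N)$ and $r_i|u_i^t(s)|^2\le F(N)$ for all $s,t\ge N$. The number $F(N)$ is a continuous function of the errors and inputs planned at timestep $N$ for the $H$ times $N,\dots,N+H-1$, and it vanishes when they do. This is Lyapunov stability. ∎

The proof is complete. The following remarks are supplements and are not needed for it.

**Remark 1.** The full state and the announced trajectories converge as well. The accelerations $a_i(t)=(v_i(t+1)-v_i(t))/\Delta t$ tend to zero by (5). For the plans, let $w_i^t=\sum_s|u_i^t(s)-u_i^{t-1}(s)|^2$.

The feasible set of $(\mathcal O_i)$ is convex, and its cost is a convex function plus $r_i\sum_k|u_i^p(k)|^2$. Comparing the new plan with the midpoint of the old and new plans shows that (4) still holds with $r_iw_i^t/2$ added on the left. Hence $F(t)+\sum_ir_iw_i^t/2\le F(t-1)$, and so $w_i^t\to0$.

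For $t\ge N+H$ and $t\le s<t+H$, we have $u_i^{s-H}(s)=0$. Therefore

$$
|u_i^t(s)|\le\sum_{m=t-H+1}^{t}\sqrt{w_i^m}\longrightarrow0\qquad(t\to\infty).
$$

The planned state errors over the horizon are fixed linear functions of these inputs and the current state error, so they tend to zero too.

**Remark 2.** Suppose $H\ge3$, each $\mathcal U_i$ is closed, and $0$ lies in its interior. Then Assumption 2 holds whenever the initial states and assumed outputs have small enough errors.

To see this, note that $(A_i,B_i)$ is controllable, so some input sequence satisfying (1) depends linearly on the errors in the problem data. When those errors are small, this sequence is admissible and has small cost. The optimal cost is no larger and is at least $r_i\sum_k|u_i^p(k)|^2$. Thus the optimal inputs, and with them the errors in the next timestep's data, are small. Repeating this $N$ times gives feasibility and makes $F(N)$ small. In this case, under the other hypotheses of Theorem 1, Lyapunov stability holds from the first timestep.

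## V. CONCLUSIONS

The stability theorem of Shaham and Padır follows from three elementary facts. After $N$ timesteps, every plan ends on the desired trajectory. From then on, the weight condition (3) prevents simultaneous replanning from increasing the total cost of the plans. That cost bounds the sum of the tracking errors.

As in [5], the result concerns an exact model, a leader at constant velocity, and lossless communication. The constants $c_i$ can grow along the platoon, so (5) is not a string stability estimate. Finding conditions for a bound that is uniform in $N$ would be a natural next step.
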